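\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\Hel}{\mathrm{Hel}}

\title{\Large The Bias--Variance Frontier of General Treatment Models\\ and the Panel Length Required for Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how small the bias of an estimated causal moment can be at a given variance, for discrete, continuous and mixed treatments and a general loss function. Treatment and covariates have dimension $d$ and an $\alpha$-H\"older density bounded away from zero. The outcome regression is $\gamma$-H\"older with $\gamma\le\alpha+1$. We exclude a sequence of ratios $\gamma/\alpha$ at which our upper bounds lose a logarithm. Over a polynomial range of variances in which the estimator is undersmoothed, the least bias is, up to constants, the maximum of two infinite families of power laws. The familiar second order term is only the first of them. Signed weights that use no outcomes attain the frontier. We then consider $N$ units observed for $S$ periods that are i.i.d.\ given an unrestricted fixed effect. We find the minimax rate whenever $N$ is polynomial in $S$, and prove that the causal effect can be estimated efficiently if and only if $N=o(S^\kappa)$, for an explicit $\kappa$. This exponent is $4(\alpha+\gamma)/d$ when $\gamma\le2\alpha$. Otherwise it is strictly smaller, so the sum of the smoothness indices no longer decides whether efficient estimation is possible.
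\end{abstract}

\section{Introduction}

Weighting is among the most common ways to estimate a causal effect. Ai, Linton, Motegi and Zhang (2018), henceforth ALMZ, show that the stabilized weight of Robins, Hern\'an and Brumback (2000) handles binary, multi-valued, continuous and mixed treatments, as well as mean, quantile and expectile effects. They obtain the efficiency bound for a cross section with observed confounders and attain it with estimated weights. They leave the efficiency theory for panel data open.

A main attraction of a panel is that it controls for confounders that are never observed. If each of $N$ units has its own assignment mechanism and its own response, each unit is a small cross section of $S$ observations. Averaging over units divides the variance by $N$ and leaves the bias untouched. Efficiency in a panel therefore turns on a question about cross sections: how small can the bias be if the variance is allowed to be large?

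The cross-sectional literature concentrates on mean squared error. With smoothness indices $\alpha,\gamma$ and dimension $d$, the average effect of a binary treatment can be estimated at the parametric rate exactly when $\alpha+\gamma\ge d/2$ (Robins et al., 2008, 2009; Liu et al., 2017). Zhang, Liu and Zhang (2026) extend the underlying higher order estimators to the ALMZ model. Below the threshold the smoothness of the design matters (Robins et al., 2008; see Hou and Li, 2026, for conditional effects). Derumigny and Schmidt-Hieber (2023) bound the bias--variance trade-off from below in other nonparametric problems.

In the panel literature, Chernozhukov et al.\ (2013) bound average and quantile effects of a discrete treatment, and show that the bounds can shrink exponentially in $S$. For continuous treatments, Hoderlein and White (2012) identify effects for stayers, Graham and Powell (2012) treat random coefficient models, and Chernozhukov et al.\ (2026) propose linear estimators for nonseparable models. With a likelihood and a finite dimensional fixed effect, the incidental parameter bias can be corrected (Hahn and Newey, 2004), even to arbitrary order (Bonhomme, Jochmans and Weidner, 2024; Beyhum et al., 2026). These papers do not give the limit of bias correction when the fixed effect is an unknown function.

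This paper finds that limit. Put $\tau=(1-\alpha/\gamma)_+$. Suppose that the joint density of treatment and covariates is $\alpha$-smooth and bounded below, that the outcome regression is $\gamma$-smooth with $\gamma\le\alpha+1$, and that $\gamma/\alpha\notin\{2,\frac32,\frac43,\dots\}$. We prove that, with $S$ observations and variance of order $v$ in the range \eqref{range}, the least worst-case bias for the ALMZ moment is of order
\begin{equation}\label{front}
B_S(v)=\max_{r\in\{1,2,\dots\},\ e\in\{0,1\}}\big(vS^{r+e+1}\big)^{-\frac{\gamma+r\alpha}{(r+e\tau)d}}.
\end{equation}
A second order calculation suggests only the term $(r,e)=(1,0)$. The other terms with $e=0$ come from confounding that can be detected only through $r+1$ nearby observations. The terms with $e=1$ come from confounding on two different spatial scales.

For panels that are i.i.d.\ over time given the fixed effect, \eqref{front} has two consequences. The minimax exponent, as a function of $\log S/\log N$, has infinitely many kinks. Also, efficient estimation is possible exactly when $\sqrt N B_S(1)\to0$. If $\gamma>2\alpha$, the second order term gives the wrong answer even for this threshold.

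Several tools are borrowed. Multiresolution estimation of integral functionals goes back to Birg\'e and Massart (1995) and Kerkyacharian and Picard (1996), and Robins et al.\ (2008) truncate higher order terms along hyperbolas. Newey and Robins (2018) estimate different factors on different subsamples. Our selection rule resembles that of Haji-Ali, Nobile and Tempone (2016). Telescoping a ratio across resolutions while approximating only its denominator is, as we recall, a device from recent work on rough designs, and we claim no priority for it. The lower bounds combine the mixtures of Robins et al.\ (2009) with moment matching (Lepski, Nemirovski and Spokoiny, 1999). Polyanskiy and Wu (2019) give a general link between mixture problems and bias--variance trade-offs. The ingredients developed here are a decomposition of the numerator into antisymmetric pairs, started at an intermediate resolution, and a two-scale prior which shows that this decomposition is optimal.

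Section \ref{s:frame} describes the model and Section \ref{s:bound} states the lower bounds. Section \ref{s:est} constructs the weights, and Section \ref{s:large} shows that they attain the bounds. Section \ref{s:ext} treats short panels and serial dependence, and Section \ref{s:conc} concludes. The longer proofs are in the Appendix.

\section{Basic framework and notation}\label{s:frame}

Let $T\in\cT$ be the treatment, $X\in\cX$ the covariates, $Y^*(t)$ the potential outcome and $Y=Y^*(T)$. Each of $\cT$ and $\cX$ is a finite disjoint union of unit cubes, a point being a cube of dimension zero. This covers discrete, continuous and mixed variables. Each space carries the probability measure that is uniform on every cube and gives the cubes equal mass. Let $\lambda$ be the product of the two measures, let $Z=(T,X)$, and let $d$ be the largest dimension of a cube of $\cT\times\cX$. We assume that $d\ge1$ and that $\cT$ is not a single point.

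The H\"older norm $\|\cdot\|_{C^s}$ is computed cube by cube. It bounds the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-H\"older constants of the highest ones.

Given a loss $L$ and a causal effect function $g(t;\beta)$, with $\beta$ in a compact convex set $\Theta\subset\mathbb R^p$, write
\[
\phi_\beta(t,y)=L'(y-g(t;\beta))\,\nabla_\beta g(t;\beta).
\]
Fix $\alpha,\gamma>0$ and $M>2$. Measurability of suprema over $\beta$ is taken for granted.

\begin{assumption}\label{a:loss}
The coordinates of $\phi_\beta$, $\beta\in\Theta$, form a class $\mathcal F$ with envelope $F\ge1$. For $0<\epsilon\le1$ and every probability measure $Q$ with $\|F\|_{Q,2}<\infty$, the class is covered by $(M/\epsilon)^M$ balls of $L_2(Q)$-radius $\epsilon\|F\|_{Q,2}$.
\end{assumption}

\begin{assumption}\label{a:smooth}
$Z$ has a $\lambda$-density $f$ with $f\ge1/M$ and $\|f\|_{C^\alpha}\le M$. The regression $\mu_\beta(z)=\E[\phi_\beta(T,Y)|Z=z]$ satisfies $\|\mu_\beta\|_{C^\gamma}\le M$ and has first and second derivatives in $\beta$ bounded by $M$. Finally, $\E[F^2|Z]\le M$.
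\end{assumption}

Assumption \ref{a:loss} is maintained throughout. Let $\cP$ be the set of laws of $(T,X,Y)$ that satisfy Assumption \ref{a:smooth}. Unlike ALMZ, we require the covariate density to be smooth. With marginal densities $f^T,f^X$ and stabilized weight $\pi_0=f^Tf^X/f$, the ALMZ moment is
\begin{equation}\label{theta}
\theta_\beta(P)=\E[\pi_0(Z)\phi_\beta(T,Y)]=\int\mu_\beta f^Tf^X\,d\lambda .
\end{equation}
Under unconfoundedness its zero is the causal effect. If $L(u)=u^2/2$ and $g=\beta$, it equals $\int\E[Y^*(t)]dF_T(t)-\beta$.

We now turn to panels. The same model describes $N$ clusters of $S$ individuals with an unobserved cluster-level confounder.

\begin{assumption}[Unrestricted fixed effects]\label{a:panel}
The unobserved effects $A_1,\dots,A_N$ are i.i.d.\ in an arbitrary space. Given them, the observations $(T_{is},X_{is},Y_{is})$, $s=1,\dots,S$, are independent with laws $P_{A_i}\in\cP$. The law of $Y$ given $(T,X,A)=(t,x,a)$ is that of $Y^*(t)$ given $(X,A)=(x,a)$.
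\end{assumption}

Let $F_T$ be the population law of the treatment, and let $\theta_\beta(a,a')=\int\mu_{a,\beta}f^T_{a'}f^X_a\,d\lambda$. The first order condition of the ALMZ problem is $\Psi(\beta_0)=0$, where
\[
\Psi(\beta)=\int\E[\phi_\beta(t,Y^*(t))]\,dF_T(t)=\E[\theta_\beta(A_1,A_2)].
\]
The function $g$ need not be correctly specified.

\begin{assumption}\label{a:id}
$\Psi$ has a zero $\beta_0$ at distance at least $1/M$ from the complement of $\Theta$, and $\|\Psi(\beta)\|\ge\|\beta-\beta_0\|/M$ on $\Theta$.
\end{assumption}

Let $\cM$ be the set of panel models that satisfy Assumptions \ref{a:panel} and \ref{a:id}. The minimax risk is $\mathcal R_{N,S}=\inf_{\hat\beta}\sup_{\cM}\E\|\hat\beta-\beta_0\|$. Below, $\bar c$ is an arbitrary fixed positive number. The constants $c,C,S_0$, and those implicit in $\asymp$, may depend on $\bar c$ and on the fixed ingredients of the model, but not on $N$, $S$ or $v$.

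\section{Efficiency bound}\label{s:bound}

Let $H_0=-\nabla\Psi(\beta_0)$. By Assumption \ref{a:id}, $\|H_0^{-1}\|\le M$. Define
\[
\varphi(a)=H_0^{-1}\big\{\E[\theta_{\beta_0}(a,A)]+\E[\theta_{\beta_0}(A,a)]\big\}.
\]
This is the mean, given $A=a$, of the ALMZ influence function for the covariates $(X,A)$.

If the law of $A$ is tilted by a bounded score $\xi$, the derivative of $\beta_0$ is $\E[\varphi(A)\xi(A)]$. The panel can be simulated from $A_1,\dots,A_N$ without knowing the tilt. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), $\E[\varphi\varphi^\top]$ is therefore a lower bound for the asymptotic variance of regular estimators, even if every $P_{A_i}$ is revealed. We call $\hat\beta$ \emph{efficient} if, uniformly over $\cM$,
\[
\hat\beta-\beta_0=\frac1N\sum_{i=1}^N\varphi(A_i)+o_p(N^{-1/2}).
\]

This bound ignores the cost of a finite $S$. To describe that cost, recall $B_S(v)$ from \eqref{front}, put $s_r=\gamma+r\alpha$, and define
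\begin{gather}
\delta_{r,e}=\big(NS^{r+e+1}\big)^{-\frac{s_r}{2s_r+(r+e\tau)d}},\qquad
\delta(N,S)=\max_{r\ge1,\ e\in\{0,1\}}\delta_{r,e},\label{delta}\\
\kappa=\frac2d\min_{r\ge1,\ e\in\{0,1\}}\frac{(r+e+1)s_r}{r+e\tau}.\label{kappa}
\end{gather}
For $r\ge1$,
\begin{equation}\label{slope}
\alpha<s_r/(r+e\tau)\le\alpha+\gamma,
\end{equation}
so the extrema are attained when $S\ge2$. The number $\delta(N,S)$ is the unique solution of $\delta=B_S(N\delta^2)$. Also $B_S(v)\asymp B_S(1)=S^{-\kappa/2}$ for each fixed $v>0$, and $v/B_S(v)^2$ is increasing in $v$. Hence
\begin{equation}\label{equiv}
N\delta(N,S)^2\to0\iff N=o(S^\kappa),\qquad N\delta(N,S)^2=O(1)\iff N=O(S^\kappa).
\end{equation}

Lower bounds require the model to contain a randomized experiment that can be perturbed.

\begin{assumption}\label{a:rich}
There are $\beta^\circ$, a kernel $G(dy|t)$ and a function $\chi(t,y)$, with $|\chi|\le1$ and $\int\chi\,G(dy|t)=0$, such that:
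\begin{enumerate}
\item The panel in which every unit has $f\equiv1$ and $Y|Z\sim G(\cdot|T)$ satisfies Assumptions \ref{a:smooth}--\ref{a:id} with $M/2$ in place of $M$. Its regression $\mu^\circ_\beta$ vanishes at $\beta=\beta^\circ$.
\item The function $\mu^1_\beta(t)=\int\phi_\beta\chi\,G(dy|t)$ obeys the bounds imposed on $\mu_\beta$. On some cube of $\cT$ of maximal dimension, $\mu^1_{\beta^\circ}$ is not identically zero.
\end{enumerate}
\end{assumption}

For example, let $g$ be linear in smooth, linearly independent regressors that include a constant, and let $L$ be the squared, check or asymmetric squared loss. Take $\beta^\circ$ interior and $Y=g(T;\beta^\circ)+U$, with $U$ normal and $\E L'(U)=0$, and take $\chi=(\tanh U-\E\tanh U)/2$. Then Assumptions \ref{a:loss} and \ref{a:rich} hold for large $M$.

The first bound concerns a cross section of size $S$ and variances in the range
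\begin{equation}\label{range}
\max\{S^{-1}\log^2S,\ B_S(v)^2\}\le v\le S^{\bar c}.
\end{equation}

\begin{theorem}\label{t:low1}
Suppose that Assumption \ref{a:rich} holds and that $\cX$ is not a single point. For each $K\ge1$ there is $c_K>0$ such that the following holds for large $S$ and all $v$ satisfying \eqref{range}. Every estimator $\hat\theta$ based on $S$ observations with $\sup_{\cP}\E\|\hat\theta-\E\hat\theta\|^2\le Kv$ has
\[
\sup_{P\in\cP}\|\E\hat\theta-\theta_{\beta^\circ}(P)\|\ge c_KB_S(v).
\]
\end{theorem}

\begin{theorem}\label{t:low2}
Suppose that Assumption \ref{a:rich} holds, $S\ge S_0$ and $N\le S^{\bar c}$. Every estimator satisfies
\[
\sup_{\cM}\mathbb P\Big(\|\hat\beta-\beta_0\|\ge c\{N^{-1/2}+\delta(N,S)\}\Big)\ge\frac14 .
\]
\end{theorem}

Both theorems hold for all $\alpha,\gamma>0$. They are proved in Appendix \ref{ap:low}.

\section{Efficient estimation}\label{s:est}

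We first construct weights for one sample of size $S$. The construction has a real tuning parameter $N\in[1,S^{\bar c}]$, which in a panel is the number of units.

\paragraph{Blocks.} Let $\epsilon_0=\min\{\alpha/(2d),1/4\}$ and $R=\lceil(\bar c+1)/(2\epsilon_0)\rceil$. Form $2R+3$ disjoint blocks of size $n=\lfloor S/(2R+3)\rfloor$. These are a pilot block, an outcome block, a donor block, a covariate block and $2R-1$ design blocks.

Pair the $s$th covariate vector of the covariate block with the $s$th treatment of a donor block. In a cross section, use the sample's own donor block. In a panel, unit $i$ takes this treatment from unit $i+k_s$ (modulo $N$), where $k_s=1+(s\bmod(N-1))$. Given the fixed effects, the $n$ pairs are independent. Let $f^\star$ be their average density, so that $\|f^\star\|_{C^\alpha}\le C$. The target is
\[
\theta(\beta)=\int f^\star\,\frac qf\,d\lambda,\qquad q=\mu_\beta f .
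\]
In a cross section this is \eqref{theta}. For unit $i$ of a panel it is $\theta_i(\beta)=n^{-1}\sum_s\theta_\beta(A_i,A_{i+k_s})$.

\paragraph{Expansion.} Let $P_j$ be the $L_2(\lambda)$ projection on functions that are polynomials of degree at most $\lceil\alpha+\gamma\rceil$ on each dyadic cube of side $2^{-j}$. Write $f_j=P_jf$ and $q_j=P_jq$. Let $J=\lfloor d^{-1}\log_2S\rfloor$, $D_J=P_J$, and $D_j=P_j-P_{j-1}$ for $j>J$. With $j^-=\max(j-1,J)$, telescoping $q_j/f_j$ gives
\begin{equation}\label{tele}
\frac qf=\sum_{j\ge J}\frac{W_j}{f_jf_{j^-}},\qquad W_J=q_Jf_J,\qquad W_j=(D_jq)f_j-q_j(D_jf)\quad(j>J).
\end{equation}

The key step is the way the numerator is split. Let $\underline j=\max\{J,\lceil\tau j\rceil\}$ and $W_{J,J}=W_J$. For $j>J$ put
\begin{equation}\label{pairs}
W_{j,l}=\begin{cases}(D_jq)(P_lf)-(P_lq)(D_jf),&l=\underline j,\\ (D_jq)(D_lf)-(D_lq)(D_jf),&\underline j<l\le j.\end{cases}
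\end{equation}
Then $W_j=\sum_lW_{j,l}$. When $\gamma>\alpha$, the two products in $W_j$ are each of order $2^{-j\alpha}$, while their difference is only of order $2^{-j\gamma}$. Level $\underline j$ is just fine enough to preserve this cancellation.

For the denominators, apply $P_{\lfloor J/2\rfloor}$ to the empirical measure of the pilot block. Truncate the result to $[1/M,M]$ and call it $\bar f$. Replace $1/u$ by the polynomial
\[
Q(u)=\frac{1-(1-u/\bar f)^R}{u}=\sum_{k=0}^{R-1}c_ku^k,
\]
whose coefficients $c_k(z)$ are bounded. Now expand $f^\star$, and every factor $f_j$ or $f_{j^-}$ of $Q(f_j)Q(f_{j^-})$, into its pieces $D_l$. This gives the terms
\begin{equation}\label{terms}
\theta_\iota=\int c_kc_{k'}\,W_{j,l}\,(D_{l_0}f^\star)\prod_{u=1}^{k+k'}(D_{l_u}f)\,d\lambda .
\end{equation}
The index $\iota$ consists of $0\le k,k'<R$ and the \emph{levels} $j,l,l_0,\dots,l_{k+k'}$. All levels are at least $J$. Moreover $\underline j\le l\le j$, $l_u\le j$ for $1\le u\le k$, and $l_u\le j^-$ for $u>k$.

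\paragraph{Selection.} Estimate $\theta_\iota$ by applying each projection to an empirical measure. For $f^\star$ use the pairs. For $q$ use the outcome block, with each observation multiplied by $\phi_\beta(T_s,Y_s)$. For each occurrence of $f$ in a product use a different design block. Given the pilot, the resulting $\hat\theta_\iota$ is unbiased for $\theta_\iota$.

Define a size and a noise level for each term:
\[
b_\iota=b_{j,l}\prod_{u\ge0:\ l_u>J}2^{-l_u\alpha},\qquad
\sigma_\iota^2=\frac1S\prod_{l'}2^{d(l'-J)} .
\]
The second product runs over the levels of $\iota$, with multiplicity and with one largest level omitted. Here $b_{J,J}=1$, $b_{j,\underline j}=2^{-j\gamma}$ for $j>J$, and $b_{j,l}=2^{-j\gamma-l\alpha}+2^{-l\gamma-j\alpha}$ for $l>\underline j$. We keep a term when its size exceeds its noise after averaging over $N$ units:
\begin{equation}\label{weights}
\hat\theta(\beta)=\sum_{\iota:\ b_\iota>\sigma_\iota/\sqrt N}\hat\theta_\iota
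=\frac1n\sum_{s\in\text{outcome block}}\hat\pi(Z_s)\,\phi_\beta(T_s,Y_s).
\end{equation}
The sum is finite and each term is linear in $q$, so the second equality defines weights $\hat\pi$. They depend on $(\alpha,\gamma,M)$, but not on the outcomes, on $L$ or on $g$. They may be negative.

In a panel, put $\hat\Psi=N^{-1}\sum_i\hat\theta_i$, and let $\hat\beta$ minimize $\|\hat\Psi(\beta)\|$ over $\Theta$ to within $1/N$.

\section{Large sample properties}\label{s:large}

\begin{assumption}\label{a:reg}
(i) $\gamma\le\alpha+1$. (ii) $\gamma/\alpha\ne1+1/r$ for every positive integer $r$.
\end{assumption}

Part (i) allows equal smoothness of any order. It also allows a Lipschitz regression together with any $\alpha>0$; ALMZ assume one continuous derivative. Part (ii) only removes a logarithm. Put $\ell_S=1$ if it holds and $\ell_S=\log S$ otherwise, and let
\[
\Delta=\ell_S\,\delta(N,S)+(NS)^{-1/2}\log S .
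\]

\begin{prop}\label{p:main}
Let $\gamma\le\alpha+1$, $S\ge S_0$ and $1\le N\le S^{\bar c}$. Apply \eqref{weights} to $N_1$ independent collections of blocks and pairs, with laws in $\cP$ and targets $\theta_i$. Then $\sup_\beta\|\E\hat\theta_i(\beta)-\theta_i(\beta)\|\le C\Delta$, and
\[
\bigg(\E\sup_{\beta\in\Theta}\Big\|\frac1{N_1}\sum_{i=1}^{N_1}\{\hat\theta_i(\beta)-\theta_i(\beta)\}\Big\|^2\bigg)^{1/2}\le C\Delta\big(1+\sqrt{N/N_1}\big).
\]
\end{prop}

The proof is in Appendix \ref{ap:up}. We first deduce that Theorem \ref{t:low1} is sharp.

\begin{theorem}\label{t:front}
Suppose that Assumption \ref{a:reg} holds, $S\ge S_0$, and $v$ satisfies \eqref{range}. Uniformly over $\cP$ and $\Theta$, the estimator \eqref{weights} with $N=v/B_S(v)^2$ has variance at most $Cv$ and bias at most $CB_S(v)$.
\end{theorem}

\begin{proof}
This $N$ lies between $1$ and a fixed power of $S$, whose exponent we use in the choice of $R$. We have $\delta(N,S)=B_S(v)$, and \eqref{range} gives $\Delta\le2B_S(v)$. Apply Proposition \ref{p:main} with $N_1=1$.
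\end{proof}

\begin{theorem}\label{t:panel}
Suppose that Assumptions \ref{a:rich} and \ref{a:reg} hold.
\begin{enumerate}
\item If $S\ge S_0$ and $2\le N\le S^{\bar c}$, then
\[
\mathcal R_{N,S}\asymp N^{-1/2}+\max_{r\ge1,\ e\in\{0,1\}}\big(NS^{r+e+1}\big)^{-\frac{\gamma+r\alpha}{2(\gamma+r\alpha)+(r+e\tau)d}} .
\]
\item Let $N\to\infty$, with $S=S_N$ arbitrary. A uniformly $\sqrt N$-consistent estimator exists if and only if $N=O(S^\kappa)$. An efficient estimator exists if and only if $N=o(S^\kappa)$.
\end{enumerate}
The estimator $\hat\beta$ of Section \ref{s:est} achieves each of the positive statements.
\end{theorem}

See Appendix \ref{ap:panel} for the proof.

\medskip\noindent\textbf{Remarks}:
\begin{enumerate}
\item The term $(1,0)$ in \eqref{kappa} gives $4(\alpha+\gamma)/d$. It is minimal if and only if $\gamma\le2\alpha$, that is, $\tau\le1/2$. Indeed, $(r+1)s_r/r-2s_1=(r-1)(\alpha-\gamma/r)$. For $r\ge2$ and $\tau\le1/2$ we have $(r+2)/(r+\tau)\ge(r+1)/r$. Finally, the term $(1,1)$ is smaller than the term $(1,0)$ exactly when $\tau>1/2$.

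\item For fixed $\gamma\le1$ and $\alpha\to0$, minimizing over $r$ gives
\[
\kappa=\frac2d\big\{(\sqrt\alpha+\sqrt\gamma)^2+O(\alpha)\big\}.
\]
In the limit this is half of the second order value. For a scalar treatment with discrete covariates and $\gamma=1$, we get $\kappa=8$ if $\alpha=1$. If $\alpha=0.1$, we get $\kappa=96/29\approx3.3$ rather than $4.4$, and the binding term is $(r,e)=(2,1)$.

\item If $S\asymp N^x$, the minimax exponent is a minimum of affine functions of $x$. By \eqref{slope}, their intercepts have infimum $\alpha/(2\alpha+d)$ and none attains it. Hence the exponent has infinitely many kinks as $x\downarrow0$, even when $\alpha=\gamma$.

\item If $\alpha+\gamma<d/2$, take $v=\delta(1,S)^2$ in Theorems \ref{t:low1} and \ref{t:front}. Under their conditions, the minimax root mean squared error for $\theta_{\beta^\circ}(P)$ in a cross section is of order $\delta(1,S)$. When $\alpha/\gamma<1/2-(\alpha+\gamma)/d$, this is polynomially larger than the lower bound $S^{-2s_1/(2s_1+d)}$ of Robins et al.\ (2009), although our least favorable laws have uniform covariates.
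\end{enumerate}

\section{Some extensions}\label{s:ext}

\subsection{Short panels}

The next result covers panels that are shorter than every power of $N$. It does not need Assumption \ref{a:reg}.

\begin{theorem}\label{t:short}
Suppose that Assumption \ref{a:rich} holds. For every $\epsilon>0$ there are $c,C>0$ such that, for all $N\ge2$ and $S\ge1$,
\[
c\exp(-CS)\le\mathcal R_{N,S}\le C\big\{\exp(-cS)+N^{-\frac{\alpha}{2\alpha+d}+\epsilon}\big\}.
\]
If $S/\log N\to\infty$ and $S=N^{o(1)}$, then $\mathcal R_{N,S}=N^{-\alpha/(2\alpha+d)+o(1)}$.
\end{theorem}

The proof is in Appendix \ref{ap:short}. Thus the identified set shrinks exponentially in $S$, as in Chernozhukov et al.\ (2013), even when no unit ever receives the same dose twice. No polynomial rate is possible if $S=o(\log N)$.

\subsection{Serial dependence}

Suppose that, given $A_i$, the observations of unit $i$ are only stationary and absolutely regular, with marginal law $P_{A_i}$ and coefficient at most $M\exp(-k/M)$ at lag $k$. Keep one period in every $\lceil2M\log(NS)\rceil$. The thinned panel is within total variation distance $M/(NS)$ of a panel that satisfies Assumption \ref{a:panel}. Under Assumption \ref{a:reg}, the estimator computed from it is therefore efficient if $N=o\{(S/\log S)^\kappa\}$. The lower bounds remain valid, since independence is a special case. So the exponent $\kappa$ is unchanged.

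\section{Conclusions}\label{s:conc}

Under Assumption \ref{a:reg}, we have found the order of the least bias attainable at a given variance in the general treatment model, and weights that attain it. For stationary panels with unrestricted fixed effects, this frontier determines how many periods efficient estimation requires.

Some questions remain open. For $\gamma>\alpha+1$ the lower bounds hold, but we do not know whether they are sharp. We have not determined whether the logarithm at $\gamma/\alpha=1+1/r$ is necessary, or the minimax exponent when $S\asymp\log N$. The weights use the smoothness indices, and we make no claim about their performance in small samples.

\section*{References}
{\small\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ai, C., O. Linton, K. Motegi and Z. Zhang (2018). A unified framework for efficient estimation of general treatment models. arXiv:1808.04936.
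\item Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Birg\'e, L. and P. Massart (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23.
\item Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Chernozhukov, V., B. Deaner, Y. Gao, J. Hausman and W. Newey (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.
\item Chernozhukov, V., I. Fern\'andez-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81.
\item Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51.
\item Graham, B. and J. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80.
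\item Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72.
\item Haji-Ali, A.-L., F. Nobile and R. Tempone (2016). Multi-index Monte Carlo: when sparsity meets sampling. \emph{Numer. Math.} 132.
\item Hoderlein, S. and H. White (2012). Nonparametric identification in nonseparable panel data models with generalized fixed effects. \emph{J. Econometrics} 168.
\item Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
\item Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Liu, L., R. Mukherjee, W. Newey and J. Robins (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
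\item Newey, W. and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
\item Robins, J., M. Hern\'an and B. Brumback (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology} 11.
\item Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\item van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zhang, Y., L. Liu and Z. Zhang (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
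\end{list}}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{p:main}}\label{ap:up}

The kernel $K$ of $P_l$ or $D_l$ is symmetric, and by rescaling
\begin{equation}\label{ker}
|K|\le C2^{ld},\qquad \sup_z\int|K(z,z')|\,d\lambda(z')\le C .
\end{equation}
Since $P_l$ reproduces Taylor polynomials, $\|f-f_l\|_\infty\le C2^{-l\alpha}$, and the same holds for $f^\star$. In particular $f_j\ge1/(2M)$ for $j\ge J$ once $S\ge S_0$.

\begin{lemma}[Size]\label{l:size}
Let $\gamma\le\alpha+1$. Uniformly in $\beta$, the series \eqref{tele} converges, $\|W_j\|_\infty\le C2^{-j\gamma}$ for $j>J$, and $\|\theta_\iota\|\le Cb_\iota$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_\beta$ and $\rho_j=q_j-\mu f_j$, so that $\rho_j(z)=P_j[\{\mu-\mu(z)\}f](z)$. Let $\mu^z$ and $f^z$ be the Taylor polynomials at $z$ of degrees $\lceil\gamma\rceil-1$ and $\lceil\alpha\rceil-1$. Then
\[
\{\mu-\mu(z)\}f=\{\mu^z-\mu(z)\}f^z+(\mu-\mu^z)f+\{\mu^z-\mu(z)\}(f-f^z).
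\]
The first term is reproduced by $P_j$ and vanishes at $z$. On the dyadic cube containing $z$, the second is $O(2^{-j\gamma})$ and the third is $O(2^{-j(1+\alpha)})$. Hence $\|\rho_j\|_\infty\le C2^{-j\gamma}$. This gives $q_j/f_j\to\mu$, and it bounds $W_j=\rho_jf_{j-1}-\rho_{j-1}f_j$.

Let $E$ be the operator $P_l$ or $D_l$ in \eqref{pairs}. Then
\[
W_{j,l}=(\rho_j-\rho_{j-1})\,Ef-(Eq-\mu Ef)\,D_jf,\qquad \|Eq-\mu Ef\|_\infty\le C2^{-l\gamma}.
\]
For $l>\underline j$ this is $O(b_{j,l})$. For $l=\underline j$ it is $O(2^{-j\gamma}+2^{-l\gamma-j\alpha})=O(2^{-j\gamma})$, because $\tau\gamma+\alpha\ge\gamma$. Each remaining factor of \eqref{terms} is $O(1)$, and is $O(2^{-l_u\alpha})$ if its level $l_u$ exceeds $J$.
\end{proof}

For a signed measure $\nu$ on $\cT\times\mathbb R$, write $\nu\phi=\int\phi\,d\nu$ and $\|\nu\|=\int F\,d|\nu|$.

\begin{lemma}\label{l:max}
For independent random signed measures $\nu_i$,
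\[
\E\sup_{\phi\in\mathcal F}\Big|\sum_i(\nu_i\phi-\E\nu_i\phi)\Big|^2\le C\sum_i\E\|\nu_i\|^2 .
\]
\end{lemma}

\begin{proof}
Symmetrize with Rademacher signs and condition on the $\nu_i$. Let $d\tilde Q=\sum_i\|\nu_i\|F^{-1}d|\nu_i|$. By the Cauchy--Schwarz inequality, $\sum_i\{\nu_i(\phi-\phi')\}^2\le\int(\phi-\phi')^2d\tilde Q$. So the symmetrized process is sub-Gaussian for the $L_2(\tilde Q)$ metric. Also $\int F^2d\tilde Q=\sum_i\|\nu_i\|^2$. The claim follows from Assumption \ref{a:loss} and the entropy integral bound (van der Vaart and Wellner, 1996, Sections 2.2--2.3).
\end{proof}

\begin{lemma}[Noise]\label{l:noise}
For each $\iota$, $\E\sup_\beta\|N_1^{-1}\sum_i(\hat\theta_{i,\iota}-\theta_{i,\iota})\|^2\le C\sigma_\iota^2/N_1$.
\end{lemma}

\begin{proof}
Condition on the pilots. Up to sign, $\hat\theta_\iota$ is a sum of at most two integrals $\int c_kc_{k'}\prod_{u=1}^m\hat G_u\,d\lambda$, with $m\le2R+1$. The factors come from independent blocks and have the form $\hat G_u(z)=n^{-1}\sum_sK_u(z,Z_s)$, with an extra multiplier $\phi(T_s,Y_s)$ in the outcome block. Number them so that their levels satisfy $l'_1\le\dots\le l'_m$, and put $G_u=\E\hat G_u$. Then
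\begin{equation}\label{mart}
\prod_u\hat G_u-\prod_uG_u=\sum_u\Big(\prod_{u'<u}\hat G_{u'}\Big)(\hat G_u-G_u)\prod_{u'>u}G_{u'} .
\end{equation}
Let $F_s=F(T_s,Y_s)$ in the outcome block and $F_s=1$ elsewhere. Let $\bar G_u(z)=n^{-1}\sum_s|K_u(z,Z_s)|F_s$. By \eqref{ker},
\[
\E\bar G_u(z)\le C,\qquad \E\bar G_u(z)^2\le C(1+2^{dl'_u}/n)\le C2^{d(l'_u-J)} .
\]

Fix $u$ and condition on the blocks $u'<u$ of all $N_1$ collections. The integral of the $u$th summand of \eqref{mart} against $c_kc_{k'}\,d\lambda$ is $n^{-1}\sum_s(\nu_s\phi-\E\nu_s\phi)$. Here $\nu_s\phi$ is the integral with $\hat G_u-G_u$ replaced by the contribution of observation $s$. The signed measures $\nu_s$ are conditionally independent, and
\[
\|\nu_s\|\le CF_s\int|K_u(z,Z_s)|\prod_{u'<u}\bar G_{u'}(z)\,d\lambda(z).
\]
The Cauchy--Schwarz inequality and \eqref{ker} give $\E\|\nu_s\|^2\le C\sup_z\prod_{u'<u}\E\bar G_{u'}(z)^2\le CS\sigma_\iota^2$, since factor $m$ never enters this product. Apply Lemma \ref{l:max} to the $N_1n$ measures and sum over $u$.
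\end{proof}

\begin{lemma}[Summation]\label{l:sum}
$\sum_\iota\min\{b_\iota,\sigma_\iota/\sqrt N\}\le C\Delta$.
\end{lemma}

\begin{proof}
Call $u\ge0$ active if $l_u>J$. There are boundedly many choices of $k$, $k'$ and the active set. Fix one, and let $r$ be the number of active indices.

Consider first the terms with $j=J$, and those with $r=0$ and $l=J$. They have $\sigma_\iota=S^{-1/2}$ and at most one free level, in which $b_\iota$ decays geometrically. They contribute at most $C(NS)^{-1/2}\log S$.

For the other terms, let $i^-=\sum_{u\text{ active}}(j-l_u)_+$ and $i^+=(l_0-j)_+$. Since $2^{Jd}\asymp S$,
\[
b_\iota=b_{j,l}\,2^{-jr\alpha}\,2^{\alpha(i^--i^+)},\qquad
\frac{\sigma_\iota^2}N\asymp\frac{2^{jrd}\,2^{ld}\,2^{-di^-}}{NS^{r+2}} .
\]
We hold the offsets $j-l_u$ fixed and sum over $j$, using the bound for two geometric series
\begin{equation}\label{geo}
\sum_{j\in\mathbb Z}\min\{U2^{-js},V2^{jxd/2}\}\le C\,U^{\frac{xd}{2s+xd}}V^{\frac{2s}{2s+xd}}\qquad(s,x>0).
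\end{equation}
Multiplying $U$ by $2^{\eta i}$ and $V$ by $2^{-di/2}$ multiplies the right side by
\begin{equation}\label{off}
2^{\,id(\eta x-s)/(2s+xd)} .
\end{equation}
In each case below $\alpha x<s$. The bound therefore decays geometrically in both $i^-$ and $i^+$, and the sum over the offsets costs only a constant.

\emph{Case 1: $l=J$ and $r\ge1$.} Take $(s,x)=(s_r,r)$. The contribution is at most $C\delta_{r,0}$.

\emph{Case 2: $l=\underline j>J$.} Here $\tau>0$ and $2^l\asymp2^{\tau j}$. Take $(s,x)=(s_r,r+\tau)$, which gives $C\delta_{r,1}$. For $r=0$, note that $\gamma/\tau\ge\gamma+\alpha$, so $\delta_{0,1}\le\delta_{1,0}$.

\emph{Case 3: $l>\underline j$ and $\gamma\le\alpha$.} Then $b_{j,l}\asymp2^{-j\gamma-l\alpha}$, so $l$ acts as one more active level. As in Case 1 we get $C\delta_{r+1,0}$.

\emph{Case 4: $l>\underline j$ and $\gamma>\alpha$.} Then $b_{j,l}\asymp2^{-l\gamma-j\alpha}$. There are three possibilities.
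\begin{itemize}
\item If $r\gamma<(r+1)\alpha$, write $l=j-i$ and take $(s,x)=(s_{r+1},r+1)$. The factor \eqref{off} with $\eta=\gamma$ is summable over $i\ge0$, and we get $C\delta_{r+1,0}$.
\item If $r\gamma>(r+1)\alpha$, write $l=\lceil\tau j\rceil+i$ and take $(s,x)=(s_r,r+\tau)$. The factor is now the reciprocal of \eqref{off} with $\eta=\gamma$. It is summable because $\gamma x-s=r\gamma-(r+1)\alpha>0$, and we get $C\delta_{r,1}$.
\item If $r\gamma=(r+1)\alpha$, then $\ell_S=\log S$. Each value of $j-l$ contributes at most $C\delta_{r+1,0}$. For large $C'$, the terms with $j>C'\log S$ have $\sum b_\iota\le C(NS)^{-1/2}$. Only $O(\log S)$ values of $j-l$ remain.\qedhere
\end{itemize}
\end{proof}

We now finish the proof of the proposition. The pilot has bias $O(S^{-\alpha/(2d)})$. By Bernstein's inequality, its stochastic error at each point is $O(S^{-1/4})$ in every fixed moment. Hence $\sup_z\E|\bar f(z)-f(z)|^{2R}\le CS^{-2R\epsilon_0}\le C/(NS)$. For $j\ge J$,
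\[
|1/f_j-Q(f_j)|\le C\big(|\bar f-f|+2^{-J\alpha}\big)^R .
\]
By Lemma \ref{l:size}, $\sum_j\|W_j\|_\infty\le C$ and $\sum_\iota\theta_\iota$ converges absolutely. Therefore
\[
\E\sup_\beta\Big\|\theta-\sum_\iota\theta_\iota\Big\|^2\le C/(NS).
\]
By Lemmas \ref{l:size} and \ref{l:sum}, the discarded terms sum to at most $C\Delta$. The retained terms are estimated without bias, which proves the first claim. By Lemma \ref{l:sum}, their noise levels sum to at most $C\sqrt N\Delta$. Lemma \ref{l:noise} and Minkowski's inequality give the second claim. \qed

\subsection{Proofs of Theorems \ref{t:low1} and \ref{t:low2}}\label{ap:low}

Let $\Hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{lemma}\label{l:prior}
Let Assumption \ref{a:rich} hold, let $1\le N\le S^{\bar c}$ be real, and suppose that $\delta=\delta(N,S)\ge(NS)^{-1/2}$. There are two models in $\cM$, labelled $+$ and $-$, with the following properties.
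\begin{enumerate}
\item[(i)] The laws $\mathbb P_\pm$ of the $S$ observations of one unit satisfy $\Hel^2(\mathbb P_+,\mathbb P_-)\le1/(4N)$.
\item[(ii)] $\Psi_+(\beta^\circ)=-\Psi_-(\beta^\circ)$ has norm of order $\delta$, and the zeros satisfy $\|\beta_+-\beta_-\|\ge c\delta$.
\item[(iii)] $\sup_a\|\varphi_\pm(a)\|\le CS^{-\gamma/d}$.
\item[(iv)] If $\cX$ is not a point, $\theta_{\beta^\circ}(P_A)$ has mean $\Psi_\pm(\beta^\circ)$ and variance at most $C/S$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: two scales.} Let $(r,e)$ attain the maximum in \eqref{delta}; note that $e=0$ if $\tau=0$. By \eqref{slope}, $\delta_{r,e}\le S^{-(r+1)\alpha/(2\alpha+d)}$. Since $\delta\ge S^{-(\bar c+1)/2}$, $r$ is bounded by a constant. Put $m=r+e$ and $h=\delta^{1/s_r}$. Put $\bar h=h$ if $e=0$ and $\bar h=h^\tau$ if $e=1$. The equation $\delta=\delta_{r,e}$ reads
\[
NS\delta^2(Sh^d)^r(S\bar h^d)^e=1 .
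\]
If $e=0$, then $S\bar h^d\le1$ because $NS\delta^2\ge1$. If $e=1$, then $\delta\ge\delta_{r,0}$ gives $NS\delta^2(Sh^d)^r\ge1$, and again $S\bar h^d\le1$. In both cases
\begin{equation}\label{scales}
S\bar h^d\le C,\quad \bar h^\gamma h^\alpha\le Ch^\gamma,\quad \bar h^\gamma h^{m\alpha}\asymp\delta,\quad N\delta^2S^{m+1}\bar h^dh^{(m-1)d}\le C .
\end{equation}

\emph{Step 2: the models.} Choose disjoint subcubes $\cT_+,\cT_-$ of $\cT$ and $\cX_+,\cX_-$ of $\cX$, of maximal dimension and with a common side $h_0$. In dimension zero they are points. Choose $\cT_+$ so that some coordinate of $\mu^1_{\beta^\circ}$ is bounded away from zero on it. If $\cX$ is a point, omit $\cX_-$. Change $h\le\bar h$ by bounded factors so that both are $h_0$ times nonpositive powers of two. This preserves \eqref{scales}.

Divide $\cT_+\times\cX_+$ into \emph{cells} of side $\bar h$, and these into \emph{subcells} of side $h$. Join each cell and subcell with its translates in the other products $\cT_\pm\times\cX_\pm$. Let $0\le\omega\le1$ be a smooth bump, supported inside the unit cube and equal to one on three quarters of it. Let $\bar\omega$ be the sum of its rescaled copies on the cells of $\cT_+\times\cX_+$, and zero elsewhere. Let $\xi$ be the sum of its rescaled copies on the subcells, with sign $+$ on $\cT_+\times\cX_+$ and $\cT_-\times\cX_-$, and sign $-$ on the other two products.

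The fixed effect consists of a sign $w$ for each cell and a number $u\in[-1,1]$ for each subcell. Different cells are independent, and $w$ is uniform on $\{-1,1\}$. Given $w$, the numbers $u$ in the cell are i.i.d.\ with density $\{1+w\mathsf L_m(u)\}/2$, where $\mathsf L_m$ is the Legendre polynomial of degree $m$. Thus $\E u=0$, and $\E[u^k|w]$ does not depend on $w$ for $k<m$.

Let $\epsilon_1=\epsilon h^\alpha$ and $\epsilon_2=\epsilon\bar h^\gamma$, where $\epsilon\le1/4$ is a small constant. Given the fixed effect, one observation has density
\begin{equation}\label{dens}
1+\epsilon_1u\,\xi(z)\pm\epsilon_2w\,\bar\omega(z)\chi(t,y)
\end{equation}
with respect to $\lambda(dz)G(dy|t)$. Hence
\[
f=1+\epsilon_1u\xi,\qquad f^X\equiv1,\qquad \mu_\beta=\mu_\beta^\circ\pm\zeta\mu^1_\beta,\qquad\text{where }\zeta=\epsilon_2w\bar\omega/f .
\]
The population treatment density is $1$. If $\cX$ is not a point, then $f^T\equiv1$ for every unit.

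We have $\|f-1\|_{C^\alpha}\le C\epsilon$. Write $\zeta=\epsilon_2w\bar\omega+\epsilon_2w\bar\omega(1/f-1)$. The derivatives of order $k$ of the two parts are $O(\epsilon_2\bar h^{-k})$ and $O(\epsilon_1\epsilon_2h^{-k})$. By \eqref{scales}, $\|\zeta\|_{C^\gamma}\le C\epsilon$. So every unit law is in $\cP$ when $\epsilon$ is small.

\emph{Step 3: separation.} We have $\Psi_\pm=\Psi^\circ\pm\Psi^1$, where $\Psi^\circ=\int\mu^\circ_\beta\,d\lambda$ and $\Psi^1=\int\E[\zeta]\mu^1_\beta\,d\lambda$. For $0\le x\le1/4$, Rodrigues' formula gives
\begin{equation}\label{rod}
\E\frac{w}{1+xu}=\frac12\int_{-1}^1\frac{\mathsf L_m(u)}{1+xu}\,du=\frac{(-x)^m}{2^{m+1}}\int_{-1}^1\frac{(1-u^2)^m}{(1+xu)^{m+1}}\,du .
\end{equation}
This has sign $(-1)^m$ and modulus between $(x/10)^m$ and $x^m$. On $\cT_+\times\cX_+$ we have $\xi\ge0$, and $\xi=\bar\omega=1$ on at least half of it. Therefore $\|\Psi^1(\beta^\circ)\|\asymp\epsilon_2\epsilon_1^m\asymp\delta$.

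The function $\Psi^1$ and its first two derivatives are $O(\epsilon)$, and $\nabla\Psi^\circ(\beta^\circ)$ has singular values at least $2/M$. On a small fixed ball around $\beta^\circ$, and for small $\epsilon$, both Jacobians $\nabla\Psi_\pm$ are within $1/M$ of $\nabla\Psi^\circ(\beta^\circ)$. The contraction principle gives zeros $\beta_\pm=\beta^\circ+O(\epsilon)$, and the inequality of Assumption \ref{a:id} holds on the ball. Outside the ball it follows from $\|\Psi^\circ(\beta)\|\ge2\|\beta-\beta^\circ\|/M$. So both models are in $\cM$.

Let $-H_\pm$ be the average of $\nabla\Psi_\pm$ on the segment from $\beta^\circ$ to $\beta_\pm$. Then $\beta_\pm-\beta^\circ=\pm H_\pm^{-1}\Psi^1(\beta^\circ)$, and
\[
\beta_+-\beta_-=H_+^{-1}(H_++H_-)H_-^{-1}\Psi^1(\beta^\circ).
\]
This has norm at least $c\|\Psi^1(\beta^\circ)\|$, which proves (ii).

Next, $\|\mu_{a,\beta_\pm}\|_\infty\le C(\delta+\epsilon_2)\le C\bar h^\gamma$, which gives (iii). For (iv), $\theta_{\beta^\circ}(P_A)=\pm\int\zeta\mu^1_{\beta^\circ}d\lambda$ is a sum of $O(\bar h^{-d})$ independent terms of size $O(\bar h^d)$.

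\emph{Step 4: Hellinger distance.} The perturbations in \eqref{dens} integrate to zero over every subcell. So the assignment of the $S$ observations to subcells is independent of the fixed effect and has the same law in both models. Condition on it. The cells are then independent.

In a cell with $k$ observations, the two likelihood ratios $\Lambda_\pm$ are the expectations over $(w,u)$ of products of $k$ factors \eqref{dens}. Both are at least $2^{-k}$. Expand the product into $3^k$ monomials. A monomial contributes to $\Lambda_+-\Lambda_-$ only if it contains an odd power of $w$. Its expectation is then zero unless some single $u$ appears with power at least $m$. This requires the event $\mathcal E$ that one subcell holds at least $m$ observations and the cell holds at least $m+1$. Therefore
\[
|\Lambda_+-\Lambda_-|\le2\cdot3^k\epsilon_2\epsilon_1^m1_{\mathcal E},\qquad
(\sqrt{\Lambda_+}-\sqrt{\Lambda_-})^2\le18^k(\epsilon_2\epsilon_1^m)^2\,1_{\mathcal E}.
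\]
A cell has probability $\bar p\le4\bar h^d$. A union bound over the $m+1$ observations gives
\[
\E[18^k1_{\mathcal E}]\le(18S)^{m+1}\,\bar p^{\,2}\,(4h^d)^{m-1}(1+17\bar p)^S .
\]
The last factor is bounded, by \eqref{scales}. Squared Hellinger distance is subadditive over the $O(\bar h^{-d})$ independent cells. Hence
\[
\Hel^2(\mathbb P_+,\mathbb P_-)\le C\epsilon^2\delta^2S^{m+1}\bar h^dh^{(m-1)d}\le C\epsilon^2/N,
\]
with $C$ independent of $\epsilon$. This gives (i) for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low2}]
Suppose that $\delta(N,S)\ge(NS)^{-1/2}$. By Lemma \ref{l:prior}(i), the two laws of the whole panel are within total variation distance $1/2$. Under one of them, any estimator has error at least $\|\beta_+-\beta_-\|/2\ge c\delta(N,S)$ with probability at least $1/4$.

It remains to prove the bound $cN^{-1/2}$, which also covers the case $\delta(N,S)<(NS)^{-1/2}$. Use \eqref{dens} with the sign $+$, one cell, $\epsilon_1=0$, and $\mathbb P(w=1)=1/2\pm\epsilon N^{-1/2}$. For small $\epsilon$, the two laws of $(w_1,\dots,w_N)$, and hence of the panel, are within total variation distance $1/2$. The argument of Step 3 separates the parameters by $cN^{-1/2}$.
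\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low1}]
Let $b$ be the worst-case bias. We may assume $b\le B_S(v)$. Put $N=v/B_S(v)^2\ge1$ and $N'=K'N$, with $K'\ge1$ to be chosen, and let $\delta'=\delta(N',S)$. By \eqref{slope}, with $\eta=d/(2s_1+d)$,
\[
K'^{-1/2}B_S(v)\le\delta'\le B_S(v),\qquad N'\delta'^2\ge K'^\eta v\ge1/S .
\]
For $S\ge K'$, Lemma \ref{l:prior} applies to $N'$ with constants that do not depend on $K'$. By (ii), (iv) and \eqref{range}, $\E_\pm\|\hat\theta\|^2\le CKv$. The Cauchy--Schwarz inequality and (i) give
\begin{align*}
c\delta'-2b\le\|\E_+\hat\theta-\E_-\hat\theta\|
&\le\Hel(\mathbb P_+,\mathbb P_-)\sum_\pm(\E_\pm\|\hat\theta\|^2)^{1/2}\\
&\le C\sqrt{Kv/N'}\le C\sqrt K\,K'^{-\eta/2}\delta' .
\end{align*}
For $K'$ large, this yields $b\ge c\delta'/4$.
\end{proof}

\subsection{Proof of Theorem \ref{t:panel}}\label{ap:panel}

\emph{Rate.} Let $\tilde\Psi=N^{-1}\sum_i\theta_i$. Given the fixed effects, different units use disjoint sets of observations. Proposition \ref{p:main} with $N_1=N$ gives $\E\sup_\beta\|\hat\Psi-\tilde\Psi\|\le C\Delta$.

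For each $s$, the pairs $(i,i+k_s)$ form disjoint cycles, so they split into three families of disjoint pairs. Each $\theta_\beta(a,a')$ is the integral of $\phi_\beta$ against a measure of bounded norm. Applying Lemma \ref{l:max} to each family gives $\E\sup_\beta\|\tilde\Psi-\Psi\|\le CN^{-1/2}$. By Assumption \ref{a:id} and the definition of $\hat\beta$,
\begin{equation}\label{zest}
\|\hat\beta-\beta_0\|\le M\big(2\sup\nolimits_\beta\|\hat\Psi-\Psi\|+1/N\big).
\end{equation}
Together with Theorem \ref{t:low2}, this proves part 1. By \eqref{equiv}, it also gives $\sqrt N$-consistency when $N=O(S^\kappa)$.

\emph{Efficiency.} Let $N=o(S^\kappa)$. Then $n\to\infty$ and $\Delta=o(N^{-1/2})$. All orders below are uniform over $\cM$. Put $\bar\varphi=N^{-1}\sum_i\varphi(A_i)$.

Each unit appears equally often in each argument of $\theta_{\beta_0}$. So the linear part of the Hoeffding decomposition of $\tilde\Psi(\beta_0)$ is $H_0\bar\varphi$. The degenerate terms are bounded, and are uncorrelated unless they involve the same unordered pair. Each pair occurs at most $2\lceil n/(N-1)\rceil$ times. Their average thus has second moment $O(1/(Nn)+1/N^2)=o(1/N)$.

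The splitting into three families gives $\nabla\tilde\Psi(\beta_0)=-H_0+O_p(N^{-1/2})$, and the second derivatives of $\tilde\Psi$ are bounded. Hence, for any random $\beta=\beta_0+O_p(N^{-1/2})$,
\[
\hat\Psi(\beta)=H_0\{\bar\varphi-(\beta-\beta_0)\}+o_p(N^{-1/2}).
\]
Taking $\beta=\beta_0+\bar\varphi$ shows that $\inf_\Theta\|\hat\Psi\|=o_p(N^{-1/2})$. Taking $\beta=\hat\beta$ then gives efficiency.

\emph{Necessity.} Extra periods can be discarded, so impossibility for a longer panel implies impossibility for a shorter one.

If $N/S^\kappa\to\infty$ along a subsequence, replace $S$ by $\max\{S,\lceil N^{1/(2\kappa)}\rceil\}$. Theorem \ref{t:low2} and \eqref{equiv} then exclude uniform $\sqrt N$-consistency.

If $N\ge\eta S^\kappa$ along a subsequence, for some $\eta>0$, replace $S$ by $\lceil(N/\eta)^{1/\kappa}\rceil$. Then $\delta(N,S)\asymp N^{-1/2}$. By Lemma \ref{l:prior}(iii), an efficient estimator would have error $o_p(N^{-1/2})$ in both models of that lemma. This contradicts (i) and (ii). \qed

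\subsection{Proof of Theorem \ref{t:short}}\label{ap:short}

\emph{Lower bounds.} In Step 2 of Lemma \ref{l:prior}, take $h=\bar h=h_0$ and $m=S$. Membership in $\cM$ holds for an $\epsilon$ that does not depend on $m$. The event $\mathcal E$ is impossible, so the two models give the same law of the data. By \eqref{rod} and Step 3, their parameters differ by at least $c(\epsilon_1/10)^S$.

If $S=N^{o(1)}$, enlarge $S$ to $\lceil N^{1/\bar c}\rceil$ and apply Theorem \ref{t:low2}, keeping only the term $\delta_{r,0}$. Letting $\bar c\to\infty$ and then $r\to\infty$ gives $\mathcal R_{N,S}\ge N^{-\alpha/(2\alpha+d)-o(1)}$.

\emph{Upper bound.} We now use a constant base level $J$ and a constant block size $n$, both chosen below. If $S<4n$ the bound is trivial, because $\Theta$ is bounded. Otherwise form outcome, donor and covariate blocks as before, and $R=\lfloor S/n\rfloor-3$ design blocks.

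For $l\ge J$ put $G_l=1\{l=J\}-D_lf/M$, so that $\sum_lG_l=1-f/M\in[0,1-M^{-2}]$. Let $\hat G_l^{(u)}$ be its estimate from design block $u$. Fix $\eta\in(0,\alpha)$, and put $x=2^{-d/2-\eta}$ and $y=2^{\alpha-\eta}$. By \eqref{ker},
\begin{align*}
\sum_l\|G_l\|_\infty\,y^{l-J}&\le1-M^{-2}+C2^{-J\alpha},\\
\sum_l\sup_z\{\E\hat G^{(u)}_l(z)^2\}^{1/2}x^{l-J}&\le1-M^{-2}+C2^{-J\alpha}+C(2^{Jd}/n)^{1/2},
\end{align*}
where $C$ does not depend on $J$ or $n$. Choose $J$, and then $n$, so that both sums are at most $\varrho=1-M^{-2}/2$. The corresponding sums for $D_lf^\star$ and its estimate are finite.

For $\mathbf l=(l_0,\dots,l_k)$ write $|\mathbf l|=\sum_u(l_u-J)$. Choose an integer $I\ge0$ with $2^I\asymp N^{1/(2\alpha+d)}$, and define
\[
\hat\pi=\frac1M\sum_{k=0}^R\ \sum_{|\mathbf l|\le I}\widehat{D_{l_0}f^\star}\prod_{u=1}^k\hat G^{(u)}_{l_u}.
\]
Now $1/f=M^{-1}\sum_{k\ge0}(1-f/M)^k$. Also $1\{|\mathbf l|>I\}\le y^{|\mathbf l|-I}$ and $1\{|\mathbf l|\le I\}\le x^{|\mathbf l|-I}$. Given the fixed effects, independence of the blocks and Minkowski's inequality therefore yield
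\[
\sup_z|\E\hat\pi(z)-f^\star(z)/f(z)|\le C(\varrho^R+y^{-I}),\qquad \sup_z\{\E\hat\pi(z)^2\}^{1/2}\le Cx^{-I}.
\]
Form $\hat\Psi$ with these weights. Lemma \ref{l:max}, with one measure for each unit, gives
\[
\E\sup_\beta\|\hat\Psi-\tilde\Psi\|\le C\big(\varrho^R+y^{-I}+N^{-1/2}x^{-I}\big)\le C\big\{\exp(-cS)+N^{-\frac{\alpha-\eta}{2\alpha+d}}\big\}.
\]
The bound on $\tilde\Psi-\Psi$ in Appendix \ref{ap:panel} holds for every $n$. Take $\eta$ small and apply \eqref{zest}. \qed

\end{document}
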